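# Computational Limits of Mahalanobis Hard Thresholding and of Sparse Recovery under Restricted Isometry

Claude

*Autonomous unpublished manuscript*

## Abstract

Given $w\in\mathbb R^p$ and $A\succeq0$, Mahalanobis hard thresholding returns a nearest $k$-sparse vector to $w$ in the seminorm $\|\cdot\|_A$. It expands the squared distance to any $\bar k$-sparse vector, $\bar k\le k$, by a factor of at most 4. We ask what ratio is possible in polynomial time when only the $s$-sparse eigenvalues of $A$ are controlled. All our lower bounds assume the randomized Exponential Time Hypothesis.

Suppose that $A_{ii}\le1$, that the smallest $s$-sparse eigenvalue is at least a constant $\mu\in(0,1)$, and that $k/\bar k>1$ and $s/\bar k>2$ are fixed while $\bar k\to\infty$. We prove that the best expected expansion ratio of a polynomial-time operator is exactly

$$1+\frac{\bar k}{k}\cdot\frac{s-\bar k}{\mu s-\bar k}\quad\text{if }\mu s>\bar k,\qquad\text{and }\infty\text{ otherwise.}$$

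The same construction shows that noiseless sparse recovery is hard for matrices with the restricted isometry property. No polynomial-time algorithm recovers every $\bar k$-sparse signal for all matrices with $\delta_{2\bar k}\le0.745$. In comparison, basis pursuit succeeds when $\delta_{2\bar k}<1/\sqrt2\approx0.707$, and the signal is identifiable when $\delta_{2\bar k}<1$. For every fixed order $s/\bar k\ge4/3$, the restricted condition number that efficient algorithms can tolerate exceeds the known bound for basis pursuit by at most one.

**Keywords:** Mahalanobis hard thresholding, restricted isometry, compressed sensing, computational lower bounds.

## 1. Introduction

For a positive semi-definite $A\in\mathbb R^{p\times p}$, write $\|h\|_A^2=h^\top Ah$. Yuan and Li (2020) introduced the Mahalanobis hard thresholding (MHT) operator

$$\mathcal H_{A,k}(w)\in\arg\min_{\|u\|_0\le k}\|u-w\|_A^2 .$$

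They studied its expansion ratio, the smallest $\beta$ for which its output $u$ satisfies $\|u-\bar w\|_A^2\le\beta\|w-\bar w\|_A^2$ for all $\bar k$-sparse $\bar w$. For $k\ge\bar k$, the triangle inequality gives $\beta\le4$.

Let $\lambda_{\min}(A,s)$ and $\lambda_{\max}(A,s)$ be the extreme values of $\|h\|_A^2$ over $s$-sparse unit vectors, and let $\kappa(A,s)=\lambda_{\max}(A,s)/\lambda_{\min}(A,s)$. Since exact MHT is NP-hard, Yuan and Li also analyzed its approximation by hard thresholding pursuit (HTP). They obtained the ratio $1+\mathcal O(\kappa\sqrt{\bar k/k})$, with $\kappa=\kappa(A,2k)$, provided that $k\ge(1+12\kappa^2)\bar k$. The exact operator needs no such proviso. This raises the following question:

*For which restricted eigenvalues does a polynomial-time operator with a finite expansion ratio exist, and what is the best ratio?*

### 1.1. Motivation

The question contains a basic problem of compressed sensing. Suppose that $y=X\bar w$. Put $A=X^\top X$, and let $w$ be any solution of $Xw=y$. Then $\|w-\bar w\|_A=0$, so an operator with a finite ratio must turn $w$ into a sparse solution.

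The restricted isometry constant $\delta_s(X)$ is the least $\delta$ such that the $s$-sparse eigenvalues of $X^\top X$ lie in $[1-\delta,1+\delta]$. If $\delta_{2\bar k}<1$, then $y$ determines $\bar w$, and exact MHT finds it. Basis pursuit finds it if $\delta_{2\bar k}<1/\sqrt2$ (Cai and Zhang, 2014) and can fail just above that value (Davies and Gribonval, 2009).

That counterexample concerns one algorithm. It leaves open whether another efficient method works for every fixed $\delta_{2\bar k}<1$. We rule this out under a standard worst-case hypothesis, and show that little room is left above $1/\sqrt2$.

### 1.2. Main results

Throughout, $k=\lfloor\rho\bar k\rfloor$ and $s=\lceil\tau\bar k\rceil$ for constants $\rho,\tau$. We write

$$d_\tau=\sqrt{1-1/\tau},\qquad \kappa_\tau=\frac{1+d_\tau}{1-d_\tau}.$$

Cai and Zhang (2014) proved that, for $\tau\ge4/3$, basis pursuit recovers all $\bar k$-sparse vectors if $\delta_s(X)<d_\tau$. Up to rescaling, this is the condition $\kappa(X^\top X,s)<\kappa_\tau$.

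Our lower bounds assume the randomized Exponential Time Hypothesis (rETH). It states that, for some $c>0$, no bounded-error algorithm decides 3-SAT on $n$ variables in time $\mathcal O(2^{cn})$. We prove three results.

- **Restricted condition number (Theorems 5 and 9).** Let $\tau\ge4/3$ and $\kappa>\kappa_\tau+1$. On matrices with $\kappa(A,s)\le\kappa$, no efficient operator has a finite expansion ratio, whatever the constant $\rho$. Noiseless recovery is also hard, even with $\mathcal O(\bar k\log p)$ measurements.
- **The optimal ratio (Theorem 7).** Let $\rho>1$, $\tau>2$ and $0<\mu<1$. On matrices with $A_{ii}\le1$ and $\lambda_{\min}(A,s)\ge\mu$, the best expected ratio for large $\bar k$ is
$$\beta^*=1+\frac{\tau-1}{\rho(\mu\tau-1)}\ \text{ if }\mu\tau>1,\qquad\beta^*=\infty\ \text{ if }\mu\tau\le1.\tag{1}$$
- **A sharp recovery threshold (Theorem 10).** For unit-norm columns and $\tau\ge2$, the threshold for efficient recovery is $\lambda_{\min}(X^\top X,s)=1/\tau$.

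The last two results are sharp. The first leaves the interval $[\kappa_\tau,\kappa_\tau+1]$ undecided.

**Paper organization.** Section 2 reviews earlier work. Section 3 gives the key lemma and the expansion bounds. Section 4 derives the consequences for recovery and estimation, and Section 5 concludes. Full proofs are in the appendices.

## 2. Related Work

Li et al. (2016) and Shen and Li (2018) proved that Euclidean hard thresholding is nearly non-expansive, and Yuan and Li (2020) treated general metrics. For loss minimization, the $\mathcal O(\kappa^2\bar k)$ sparsity requirement of Jain et al. (2014) was reduced to $\mathcal O(\kappa\bar k)$ by Liu and Barber (2020) and by Axiotis and Sviridenko (2021).

The closest lower bound is due to Lin, Mirrokni and Woodruff (2026). Under a form of the Small-Set Expansion Hypothesis, they show that matching the best $\bar k$-sparse loss with sparsity $\mathcal O(\kappa^{1-c}\bar k)$ is hard for every $c>0$. Their designs have full column rank and bounded condition number. On such designs noiseless recovery is a linear solve, and ordinary hard thresholding has a finite expansion ratio. Our problem needs singular matrices whose sparse submatrices are all well conditioned.

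The hardness results of Natarajan (1995) and Foster et al. (2015) do not come with a restricted isometry guarantee. Zhang et al. (2014) separate efficient sparse estimators from the $\ell_0$-estimator when a restricted eigenvalue tends to zero. Gupte et al. (2024) and Kelner et al. (2024) study ill-conditioned designs under lattice and sparse PCA assumptions.

It is also hard to certify restricted isometry (Bandeira et al., 2013; Weed, 2018) and to approximate the distortion of a subspace (Bhattiprolu, 2026). Those results concern testing a matrix, whereas our algorithms are promised a good one. To our knowledge, no worst-case hypothesis was known to imply hardness of exact recovery with $\delta_{2\bar k}$ bounded away from one.

Several of our tools are borrowed:

- The hard instances use the fact that the indicator of a subgroup and its Fourier transform can both be sparse (Donoho and Stark, 1989).
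- Lemma 14 is an approximate duality statement in the sense of Ben-Sasson and Zewi (2011). Its last step is a covering argument of the kind used by Ruzsa (see Tao and Vu, 2006).
- Our algorithm combines the $k$-support relaxation (Argyriou et al., 2012) with pipage rounding (Ageev and Sviridenko, 2004).
- Its analysis sharpens the sampling argument that transfers sparse eigenvalue bounds to dense vectors (Oliveira, 2016; Lecué and Mendelson, 2017).

## 3. Estimation Error Analysis of Efficient MHT

Inputs and fixed parameters are rational. Algorithms may toss coins of rational bias.

**Definition 1** *An efficient operator with ratio $\beta$ on a class of inputs is a polynomial-time algorithm that receives $(A,w,\bar k)$ from the class and a tolerance $\eta>0$. It returns a $k$-sparse $u$ such that, for every $\bar k$-sparse $\bar w$,*
$$\mathbb E\|u-\bar w\|_A^2\le\beta\|w-\bar w\|_A^2+\eta .$$

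Deterministic guarantees are a special case, so our lower bounds apply to them too.

### 3.1. A key lemma

Write $\mathbf 1_T$ for the indicator vector of $T$, and $\mathbf 1$ for the all-ones vector.

**Definition 2** *A $(t,\epsilon)$-planted instance has a public part and a hidden part. The public part is an integer $\bar k\ge1/\epsilon$, a number $\zeta$, and a symmetric matrix $W$ with zero diagonal and $\|W\|\le1$. The hidden part is a pair of disjoint sets $T_1,T_2$ of size $\bar k/2$. With $T=T_1\cup T_2$ and $v=\mathbf 1_T$, we require $Wv=v-\zeta\mathbf 1$ and*
$$\Big|h^\top Wh-\frac4{\bar k}\langle\mathbf 1_{T_1},h\rangle\langle\mathbf 1_{T_2},h\rangle\Big|\le\epsilon\|h\|^2\quad\text{whenever }\|h\|_0\le t\bar k.\tag{2}$$

**Lemma 3** *Assume rETH, and fix $t\ge1$ and $\epsilon\in(0,1)$. No polynomial-time algorithm can, on every $(t,\epsilon)$-planted instance and with probability at least $\epsilon$, find a set $S$ with $|S|\le t\bar k$ and $|S\cap T|\ge\epsilon\bar k$.*

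**Proof** The matrix $W$ records orthogonality between points over a finite field. The sets $T_1,T_2$ come from a subspace and its orthogonal complement. We show that any violation of (2) would produce a second subspace. We then delete points so that the only surviving subspace encodes the unique solution of a 3-CNF formula. See Appendix B.1. ■

**Remark 4** *Our hard metrics are*
$$A_{\gamma,\lambda}=I-(1-\gamma)W+\frac\lambda{\bar k}\mathbf 1\mathbf 1^\top,\qquad0\le\gamma<1,\quad\lambda>0.\tag{3}$$
*The bound $\|W\|\le1$ makes them positive semi-definite, and (2) determines their sparse eigenvalues up to $\epsilon$. The identity for $Wv$ makes $A_{0,\lambda}v$ public even though $v$ is hidden.*

### 3.2. Results under a restricted condition number

**Theorem 5 (No finite expansion ratio)** *Assume rETH. Fix $\tau\ge4/3$, $\rho\ge1$ and $\kappa>\kappa_\tau+1$. No efficient operator has a finite ratio on the inputs with $A\succeq0$ and $\kappa(A,s)\le\kappa$.*

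**Proof** Up to a small error, the $s$-sparse eigenvalues of $A_{0,1/\tau}$ lie in $[1-d_\tau,2]$, and $2/(1-d_\tau)=\kappa_\tau+1$. An operator with a finite ratio would have to find part of $T$. See Appendix B.2. ■

**Remark 6** *We have $\kappa_\tau+1<4\tau$. At the order $s=2k$ used by Yuan and Li, a finite ratio therefore requires $k>\kappa\bar k/8$. Exact MHT has ratio at most 4 already at $k=\bar k$.*

### 3.3. Results under a restricted eigenvalue

Call $(x,z)$ *admissible* if $z\in[0,1]^p$, $\sum_iz_i\le\bar k$, and $z_i>0$ whenever $x_i\ne0$. Define
$$R(x,z)=\sum_{i:\,x_i\ne0}x_i^2\,(1/z_i-1).$$
This penalty vanishes at $(\bar w,\mathbf 1_{\mathrm{supp}(\bar w)})$ for every $\bar k$-sparse $\bar w$. It also bounds the variance incurred when $x$ is rounded to a sparse vector.

> **Algorithm 1: Relaxed MHT with unbiased rounding**
>
> **Input:** $A,w,\bar k,k,s,\mu$, an integer $J$, and accuracies $\xi,\eta'\in(0,1)$.
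>
> **Initialization:** Set $x^{(0)}=z^{(0)}=0$, $m=\lceil\sqrt{\bar k}\rceil$, and
> $$a=\frac{(1+1/m)\bar k}{k-m},\qquad b=\frac{(1+1/m-\mu)\bar k}{s-\bar k-m},\qquad\theta=\frac a{a+\mu-b}.$$
>
> **(S1)** For $j=0,\dots,2J-1$, find an admissible $(x^{(j+1)},z^{(j+1)})$ that minimizes, to within $\xi\eta'$,
> $$G_j(x,z)=\|x-w\|_A^2+(1-\xi)\theta\mu\big(R(x,z)+\|x-x^{(j)}\|^2\big).$$
>
> **(S2)** Draw $j$ uniformly from $\{J,\dots,2J-1\}$. Return the rounding of $x^{(j)}$ given by Lemma 15 with $\pi_i=\min\{1,(k-m)z_i^{(j)}/\bar k\}$.

**Theorem 7 (Optimal expansion ratio)** *Fix $\rho>1$, $\tau>2$ and $\mu\in(0,1)$, and define $\beta^*$ by (1). Let $\mathcal C(k_0)$ be the class of inputs with $A\succeq0$, $\max_iA_{ii}\le1$, $\lambda_{\min}(A,s)\ge\mu$ and $\bar k\ge k_0$.*

*(a) If $\beta>\beta^*$, then for some $k_0$, Algorithm 1 with suitable $J,\xi,\eta'$ is an efficient operator with ratio $\beta$ on $\mathcal C(k_0)$.*

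*(b) Assume rETH. If $\beta<\beta^*$, then for no $k_0$ is there an efficient operator with ratio $\beta$ on $\mathcal C(k_0)$.*

**Proof** For (a), a single potential tracks both the estimation error and the rounding variance. For (b), we use (3) with $\lambda$ large. See Appendix B.3. ■

**Remark 8** *Suppose that $\kappa(A,2k)\le\kappa$, where $\kappa>1$. Dividing $A$ by its largest diagonal entry allows $\mu=1/\kappa$. For fixed $k/\bar k\ge\kappa$ and large $\bar k$, part (a) then gives the ratio $1+2\kappa\bar k/k$. The HTP bound is $1+\mathcal O(\kappa\sqrt{\bar k/k})$ and needs $k\gtrsim\kappa^2\bar k$. However, that bound is deterministic, while ours holds in expectation for each $\bar w$.*

## 4. Implications

### 4.1. Exact recovery

An algorithm *solves recovery* on a class of designs if, given $(X,X\bar w,\bar k)$ with $X$ in the class and $\bar w$ any $\bar k$-sparse vector, it returns $\bar w$ with probability at least $2/3$.

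**Theorem 9 (Hardness under restricted isometry)** *Assume rETH. Fix $\tau\ge4/3$ and*
$$\delta>\frac{1+d_\tau}{3-d_\tau}.$$
*No polynomial-time algorithm solves recovery on the designs with $\delta_s(X)\le\delta$. This remains true for signals in $\{0,1\}^p$ and designs with at most $C(\tau,\delta)\,\bar k\log p$ rows.*

**Proof** See Appendix C.1. ■

The table compares this with the bound of Cai and Zhang. Values are rounded.

| Order $s$ | Basis pursuit succeeds for $\delta_s$ below | Recovery is hard for $\delta_s$ above |
|---|---|---|
| $2\bar k$ | 0.7071 | 0.7445 |
| $3\bar k$ | 0.8165 | 0.8319 |
| $4\bar k$ | 0.8660 | 0.8744 |
| $8\bar k$ | 0.9354 | 0.9374 |

The gap closes if the upper eigenvalue bound is replaced by column normalization.

**Theorem 10 (Sharp threshold for normalized designs)** *Fix $\tau\ge2$ and $\mu\in(0,1)$. Consider the designs with unit-norm columns and $\lambda_{\min}(X^\top X,s)\ge\mu$.*

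*(a) If $\mu>1/\tau$, recovery is solvable in polynomial time. Basis pursuit solves it for all sufficiently large $\bar k$.*

*(b) If $\mu<1/\tau$ and rETH holds, recovery is not solvable in polynomial time.*

**Proof** See Appendix C.2. ■

**Remark 11** *These lower bounds cover every polynomial-time method, including greedy pursuit, nonconvex penalization and preconditioning. They are worst-case statements and say nothing about any particular random design.*

### 4.2. Mean squared error

Consider $Y=X\bar w+\varepsilon$ with $\varepsilon\sim\mathcal N(0,\sigma^2I_n)$ and $H=X^\top X/n$. Responses are read to polynomially many bits. The $\ell_0$-estimator has $\|\hat w-\bar w\|_H^2=\mathcal O(\sigma^2\bar k\log p/n)$ with high probability (Raskutti et al., 2011). When $\lambda_{\min}(H,2\bar k)$ is a positive constant, its parameter error has the same order.

**Corollary 12** *Assume rETH. Fix $\tau\ge2$, $\rho\ge1$, $\kappa>\kappa_\tau+1$ and an integer $C\ge1$. Consider the designs with $1\le\lambda_{\max}(H,s)\le3$ and $\kappa(H,s)\le\kappa$. No polynomial-time estimator achieves either of the following with probability $2/3$ for all such designs, all $\bar k$-sparse $\bar w$ and all $\sigma>0$:*

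*(i) $\|\hat w-\bar w\|^2\le\sigma^2p^C$;*

*(ii) $\|\hat w\|_0\le k$ and $\|\hat w-\bar w\|_H^2\le\sigma^2p^C$.*

**Proof** See Appendix C.3. ■

## 5. Conclusions

Under rETH, a constant restricted condition number does not by itself make sparse recovery tractable. For normalized designs, we found the recovery threshold and the best asymptotic expected expansion ratio. For two-sided eigenvalue bounds, we located the recovery threshold in $[\kappa_\tau,\kappa_\tau+1]$. Its exact position remains open. We also do not know whether the lower bounds follow from $\mathsf{NP}\not\subseteq\mathsf{BPP}$, since our reduction has subexponential size.

## Appendix A. Preliminaries and Technical Lemmas

We use four known facts.

- **(F1)** Under rETH, no randomized $2^{o(n)}$-time algorithm decides satisfiability of $n$-variable 3-CNF formulas that have at most one solution (Calabro et al., 2008).
- **(F2)** A nonzero polynomial of degree $j$ over an extension of $\mathbb F_q$ vanishes on at most a fraction $j/q$ of $\mathbb F_q^D$. This is the Schwartz–Zippel lemma.
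- **(F3)** Basis pursuit recovers all $\bar k$-sparse vectors if $\|h_S\|_1<\|h_{S^c}\|_1$ for every nonzero $h\in\ker X$, where $S$ indexes the $\bar k$ largest magnitudes of $h$ (Foucart and Rauhut, 2013).
- **(F4)** Let $\Phi$ have $n\ge C(\epsilon)s\log p$ rows and independent uniform entries $\pm n^{-1/2}$. For fixed $X$ with $p$ columns, with probability at least $0.9$, we have $\|\Phi Xh\|^2\in(1\pm\epsilon)\|Xh\|^2$ for all $s$-sparse $h$. This is the subspace bound of Baraniuk et al. (2008) with a union bound over supports.

**Lemma 13** *Let $Z$ be a nonempty finite multiset of vectors over a field, and let $K$ be an integer with $|Z|\le K\dim\operatorname{span}Z$. There are a point $z\in Z$ of multiplicity at most $K$ and a polynomial of degree at most $2K+1$ that is nonzero at $z$ and zero at all other points of $Z$.*

**Proof** Successively remove sets $I_1,\dots,I_K$ from $Z$, each a basis for the span of what remains. Let $Z'$ be the rest. If $Z'$ spanned $\operatorname{span}Z$, then $|Z|\ge(K+1)\dim\operatorname{span}Z$, which is false.

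So some $z\in Z$ lies outside $\operatorname{span}Z'$. It occurs at most once in each $I_j$. Some linear form vanishes on $Z'$ but not at $z$.

A linearly independent set is the common zero set of polynomials of degree at most two. Indeed, in coordinates where it is $\{e_1,\dots,e_l\}$, take $x_i$ for $i>l$, the products $x_ix_{i'}$ for $i\ne i'$, and $\sum_{i\le l}x_i-1$. Hence, for each $j$, some polynomial of degree at most two vanishes on $I_j\setminus\{z\}$ but not at $z$. Multiply these $K$ polynomials and the linear form. ■

For a prime $q$ and an integer $D\ge1$, let $\mathbb P$ be the set of one-dimensional subspaces of $\mathbb F_q^{2D}$. We call its elements *points*. Orthogonality refers to the standard bilinear form. Put
$$N=q^D,\qquad r=\frac{N-1}{q-1}.$$
A $D$-dimensional subspace contains $r$ points, and each of its hyperplanes contains $(r-1)/q$ points.

**Lemma 14** *For all $t\ge1$ and $\epsilon\in(0,1)$ there are $c>0$ and $q_0$ such that the following holds for all primes $q\ge q_0$ and all $D$. Suppose that $\mathcal X,\mathcal Y\subseteq\mathbb P$ have size at most $tr$, and that at least $\epsilon r^2$ pairs in $\mathcal X\times\mathcal Y$ are orthogonal. Then some $D$-dimensional subspace contains at least $cr$ points of $\mathcal X$.*

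**Proof** Constants in this proof depend only on $t$ and $\epsilon$, and $q$ is large in terms of them. Both sets have size at least $\epsilon r/t$.

For nonempty $\mathcal Z\subseteq\mathbb P$, let $\mathcal Z(x)$ be the set of its points orthogonal to the vector $x$. For uniform $x\in\mathbb F_q^{2D}$, the events $x\perp z$ are pairwise independent and have probability $1/q$. Chebyshev's inequality and $qr\ge N$ give, for $\omega\ge2/q$,
$$\big|\{x:|\mathcal Z(x)|\ge\omega|\mathcal Z|\}\big|\le\frac{4N^2}{\omega^2q|\mathcal Z|}\le\frac{4r}{\omega^2|\mathcal Z|}\,N.\tag{4}$$

*Step 1: two large sets that are almost entirely orthogonal.* Let $\tilde{\mathcal X}$ be the set of nonzero vectors representing points of $\mathcal X$. Its size is at least $(\epsilon/t)(N-1)$. Draw $x,x'$ independently and uniformly from it, and put $\omega=\epsilon^2/(2t^4)$.

By Jensen's inequality, $\mathbb E|\mathcal Y(x)\cap\mathcal Y(x')|\ge2\omega|\mathcal Y|$. So this intersection has size at least $\omega|\mathcal Y|$ with probability at least $\omega$.

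If $y\not\perp x$, at most one multiple $\lambda x'$ makes $x+\lambda x'$ orthogonal to $y$. Hence $\mathbb E|\mathcal Y(x+x')\setminus\mathcal Y(x)|\le|\mathcal Y|/(q-1)$. By Markov's inequality, with probability at least $\omega/2$ the pair is *good*, meaning that
$$|\mathcal Y(x)\cap\mathcal Y(x')|\ge\omega|\mathcal Y|,\qquad|\mathcal Y(x+x')\setminus\mathcal Y(x)|\le\omega|\mathcal Y|/8.$$

The sum $z$ of a good pair has $|\mathcal Y(z)|\ge\omega|\mathcal Y|$. By (4), there are $\mathcal O(N)$ such sums. There are $\Omega(N^2)$ good pairs, so some $z$ is the sum of at least $cN$ of them.

Put $\mathcal Y'=\mathcal Y(z)$. The first entries of these pairs are distinct, and each is orthogonal to at least $7/8$ of $\mathcal Y'$. Let $Q$ be the set of all their scalar multiples, including zero. Then $|Q\setminus\{0\}|\ge cN$ and $Q\setminus\{0\}\subseteq\tilde{\mathcal X}$.

*Step 2: closure under addition.* Write $jQ$ for the $j$-fold sumset. Each vector of $4Q$ is orthogonal to at least half of $\mathcal Y'$. By (4), $|4Q|\le CN$.

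Let $g\in3Q$. The $q$ translates $\lambda g+Q$, $\lambda\in\mathbb F_q$, all lie in $4Q$. If $q>C/c$, two of them meet. Then a nonzero scalar times $g$ lies in $Q-Q=2Q$, and so $g\in2Q$.

Thus $3Q=2Q$, and $2Q$ is a subspace. Its size lies in $[cN,CN]$, so its dimension is $D$ for large $q$. It contains at least $cN/(q-1)\ge cr$ points of $\mathcal X$. ■

**Lemma 15** *Let $A\succeq0$ have $A_{ii}\le1$, and let $m\ge1$ be an integer. Let $x\in\mathbb R^p$, and let $\pi\in[0,1]^p$ be positive on $\mathrm{supp}(x)$. There is a random vector $u$, samplable in polynomial time for rational inputs, with $\mathbb Eu=x$, $\|u\|_0\le\sum_i\pi_i+m$, and*
$$\mathbb E\|u-x\|_A^2\le\Big(1+\frac1m\Big)\mathbb E\|u-x\|^2,\qquad\mathbb E\|u-x\|^2\le\sum_{i:\,x_i\ne0}x_i^2\Big(\frac1{\pi_i}-1\Big).$$

**Proof** Work on $\mathrm{supp}(x)$ and put $g_i=(x_i/\pi_i)e_i$. Maintain $u=\sum_iy_ig_i$, starting from $y=\pi$.

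Suppose that $m+1$ of the $y_i$ lie in $(0,1)$. The corresponding unit vectors $g_i/\|g_i\|$ have $A$-norm at most one, and their sum has nonnegative squared $A$-norm. So two of them have $A$-inner product at least $-1/m$. For that pair,
$$\|g_i-g_j\|_A^2\le(1+1/m)\|g_i-g_j\|^2.$$
Replace $(y_i,y_j)$ by $(y_i+\Delta,y_j-\Delta)$. Here $\Delta$ has mean zero and takes the two extreme values that keep both entries in $[0,1]$.

Each step preserves $\sum_iy_i$ and makes another entry integral. The process ends with at most $m$ fractional entries, which gives the sparsity bound. The increments of the martingale $u$ are orthogonal in expectation for both inner products, which gives the first inequality. The second follows from $\mathbb E(y_i-\pi_i)^2\le\pi_i(1-\pi_i)$. ■

## Appendix B. Proofs of Main Results in Section 3

### B.1. Proof of Lemma 3

Suppose that such an algorithm exists. We use it to find the solution of a uniquely satisfiable 3-CNF formula on $n$ variables in time $2^{o(n)}$. We cut off each call at its time bound and verify each candidate assignment. Unsatisfiable formulas are therefore rejected, and we contradict (F1). Asymptotic notation in this subsection refers to $n\to\infty$.

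**Words and profiles.** Put $\ell=\lfloor\frac14\log_2n\rfloor$, $\Sigma=\{0,1\}^\ell$ and $B=|\Sigma|$. Split the variables into $m$ *words* of $\ell$ bits, and split the words into *groups* of $B$ words. To make the divisions exact, add at most $B\ell$ variables fixed by unit clauses. Then $m=\Theta(n/\log n)$. An assignment is a vector $\alpha\in\Sigma^m$. Write $g(i)$ for the group of word $i$.

Write each clause as an ordered triple of literals, allowing repetition. We may assume there are $\mathcal O(n^3)$ clauses. A clause reads three words $(i_1,i_2,i_3)$. Its *type* $\chi$ records the signs of its literals and their positions inside these words. There are at most $8\ell^3$ types.

The *profile* of $\alpha$ consists of two families of counts:

- $n(g,e)$ is the number of words $i$ in group $g$ with $\alpha_i=e$;
- $n_\chi(e_1,e_2,e_3)$ is the number of clauses of type $\chi$ with $(\alpha_{i_1},\alpha_{i_2},\alpha_{i_3})=(e_1,e_2,e_3)$.

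The profile determines whether $\alpha$ satisfies the formula. The first family consists of $m$ nonnegative integers with sum $m$. The number of candidate profiles is therefore at most
$$4^m\cdot2^{\mathcal O(\ell^3B^3\log n)}=2^{o(n)}.$$

Before enumerating them, negate each variable independently with probability $1/2$. The unique solution $\alpha$ is then uniformly distributed. Put $M=\lceil\log_2n\rceil$. With probability at least $1-m/M!=1-o(1)$,
$$n(g,e)\le M\quad\text{for all }g,e.\tag{5}$$
We run the construction below for every candidate profile. We analyze the run that uses the profile of $\alpha$, assuming (5).

**Assignments as subspaces.** Choose a prime $q\in[M^2,2M^2]$ and put $D=2m$. Name the $2D=4m$ coordinates of $x\in\mathbb F_q^{2D}$ as follows:

- $m$ coordinates $\phi_{g,e}$, one for each group $g$ and $e\in\Sigma$;
- $B$ coordinates $\psi_e$, one for each $e\in\Sigma$;
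- $2m$ coordinates $a_i,b_i$, one pair for each word $i$;
- $m-B$ further coordinates $f_j$.

An assignment $\alpha'$ defines the $D$-dimensional subspace
$$E_{\alpha'}=\{x:\ a_i=\phi_{g(i),\alpha'_i}\text{ and }b_i=\psi_{\alpha'_i}\text{ for all }i\},$$
from which $\alpha'$ can be read off. Say that a vector $x$ *passes* if both of the following tests hold.

**(T1)** For each group $g$, the multiset $\{(a_i,b_i):g(i)=g\}$ equals the multiset that lists $(\phi_{g,e},\psi_e)$ exactly $n(g,e)$ times for each $e$.

**(T2)** For each type $\chi$, the multiset of triples $(b_{i_1},b_{i_2},b_{i_3})$ over clauses of type $\chi$ equals the multiset that lists $(\psi_{e_1},\psi_{e_2},\psi_{e_3})$ exactly $n_\chi(e_1,e_2,e_3)$ times for each $(e_1,e_2,e_3)$.

The tests use only the formula and the profile. They are invariant under nonzero scaling of $x$, and every vector of $E_\alpha$ passes.

**Lemma 16** *For large $n$, if $E\ne E_\alpha$ is a $D$-dimensional subspace, then at most a fraction $(8M+1)/q$ of its vectors pass.*

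**Proof** Let $E$ be a $D$-dimensional subspace in which a larger fraction passes. We show that $E=E_\alpha$. By (F2), a polynomial on $E\cong\mathbb F_q^D$ of degree at most $8M+1$ that vanishes at all passing vectors is the zero polynomial. Regard the coordinates as linear forms on $E$. Together they span a space of dimension $D$.

*Step 1: the pairs of forms match.* Consider two lists of $m$ pairs of forms. The first consists of the pairs $(a_i,b_i)$. The second lists each $(\phi_{g,e},\psi_e)$ exactly $n(g,e)$ times. Cancel equal pairs between the lists as long as possible. Suppose that $m'>0$ pairs remain in each list, and let $U$ be the span of the forms in all remaining pairs.

By (5), the remaining pairs of the second list use a set $\mathcal J$ of at least $m'/M$ indices $(g,e)$. Every coordinate form lies in the span of $U$, the $\psi_e$, the $f_j$, and the $\phi_{g,e}$ with $(g,e)\notin\mathcal J$. Therefore $D\le\dim U+D-|\mathcal J|$, and so $\dim U\ge m'/M$.

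Fix $\iota\in\mathbb F_{q^2}\setminus\mathbb F_q$. Send a pair of forms $(l,l')$ to $l+\iota l'$, viewed as a coefficient vector in $\mathbb F_{q^2}^D$. This map is injective. The remaining pairs therefore give two multisets $Z_+,Z_-$ with no common point.

The span of $Z=Z_+\cup Z_-$, together with its Frobenius conjugate, spans a space containing $U$. Hence $\dim\operatorname{span}Z\ge m'/(2M)$, while $|Z|=2m'$. Apply Lemma 13 with $K=4M$. Since $4M<q$, it gives a polynomial of degree at most $8M+1$ whose sums over $Z_+$ and $Z_-$ differ.

Some monomial, of degree $j\le8M+1<q$, then also has different sums. Multinomial coefficients of order $j$ are nonzero modulo $q$. Consequently
$$x\longmapsto\sum_{z\in Z_+}z(x)^j-\sum_{z\in Z_-}z(x)^j$$
is a nonzero polynomial. By (T1) it vanishes at every passing $x$, a contradiction. Thus $m'=0$.

*Step 2: the subspace encodes an assignment.* The $D$ forms $\phi,\psi,f$ now span all coordinates, so they are a basis. Each $(a_i,b_i)$ equals some $(\phi_{g,e},\psi_e)$, and each $\phi_{g,e}$ occurs at most $M<q$ times among the $a_i$.

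For each group $g$, the linear form $\sum_{i:\,g(i)=g}a_i-\sum_en(g,e)\phi_{g,e}$ vanishes at all passing vectors, so it is zero. Comparing coefficients shows that $a_i$ is one of the forms $\phi_{g(i),e}$. Hence $E=E_{\alpha'}$ for some $\alpha'$.

*Step 3: the assignment is satisfying.* Fix a type $\chi$. Let $\Delta:\Sigma^3\to\mathbb Z$ be the difference between the type-$\chi$ counts of $\alpha'$ and $\alpha$. Suppose that $\Delta\ne0$, and divide it by the greatest common divisor of its values. It is then nonzero modulo $q$.

At a passing vector, (T2) says that $\Delta$ sums to zero, as an integer, on every fiber of the map $(e_1,e_2,e_3)\mapsto(\psi_{e_1},\psi_{e_2},\psi_{e_3})$. Therefore
$$\sum_{e_1,e_2,e_3}\Delta(e_1,e_2,e_3)\,\psi_{e_1}\psi_{e_2}^2\psi_{e_3}^4=0$$
at every passing vector. Distinct triples give distinct monomials, because the binary digits of the exponent of $\psi_e$ record where $e$ occurs. So this polynomial is nonzero and has degree 7, a contradiction.

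Thus $\alpha'$ has the same clause counts as $\alpha$ and satisfies the formula. By uniqueness, $\alpha'=\alpha$. ■

**The matrix.** Define $F\in\mathbb Q^{\mathbb P\times\mathbb P}$ by
$$F_{xy}=\frac{q\,\mathbb 1\{x\perp y\}-1}N .$$
By pairwise independence, the sum of $(q\mathbb 1\{x\perp y\}-1)(q\mathbb 1\{x'\perp y\}-1)$ over all vectors $y$ is $N^2(q-1)\mathbb 1\{x=x'\}$. Removing $y=0$ and dividing by $q-1$ gives
$$FF^\top=I-\frac{q-1}{N^2}\mathbf 1\mathbf 1^\top\preceq I.$$

Let $\mathcal B\subseteq\mathbb P$ be the set of passing points, and let $F_{\mathcal B}$ consist of the corresponding rows of $F$. Set
$$W=\begin{pmatrix}0&F_{\mathcal B}\\F_{\mathcal B}^\top&0\end{pmatrix},\qquad\bar k=2r,\qquad\zeta=1/N .$$
Then $W$ has zero diagonal and $\|W\|\le1$. Its dimension is at most $2q^{4m}=2^{\mathcal O(n\log\log n/\log n)}$, so it can be built in time $2^{o(n)}$.

Let $T_1$ be the points of $E_\alpha$ in the first block, and $T_2$ the points of $E_\alpha^\perp$ in the second. A point of $T_1$ is orthogonal to all $r$ points of $T_2$. Any other point of the first block is orthogonal to $(r-1)/q$ of them. The same holds with the blocks exchanged. It follows that $Wv=v-\zeta\mathbf 1$.

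To prove (2), take $\mathcal X\subseteq\mathcal B$ and $\mathcal Y\subseteq\mathbb P$ of size at most $2tr$. We count the orthogonal pairs in $\mathcal X\times\mathcal Y$ that lie outside $T_1\times T_2$.

- At most $2tr^2/q$ of them have their first point in $T_1$.
- Only $o(r^2)$ have their first point outside $T_1$, uniformly in $\mathcal X$ and $\mathcal Y$. Otherwise Lemma 14 would give a $D$-dimensional subspace containing $\Omega(r)$ points of $\mathcal X\setminus T_1$. This subspace differs from $E_\alpha$, and a constant fraction of it passes. That contradicts Lemma 16, since $(8M+1)/q\to0$.

On these exceptional pairs, the entries of $F_{\mathcal B}-r^{-1}\mathbf 1_{T_1}\mathbf 1_{T_2}^\top$ have magnitude at most $1/r$. All other entries have magnitude at most $1/N\le1/((q-1)r)$. The $\mathcal X\times\mathcal Y$ submatrix therefore has squared Frobenius norm $o(1)$. This gives (2), so the instance is $(t,\epsilon)$-planted for large $n$.

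**Decoding.** Run the assumed algorithm $n$ times. With probability $1-o(1)$, some output $S$ has $|S|\le2tr$ and $|S\cap T_i|\ge\epsilon r$ for $i=1$ or $i=2$.

Draw $D$ points uniformly from the part of $S$ in block $i$. If the earlier draws lie in $T_i$, the next lies in $T_i$ and outside their span with probability at least $(\epsilon r-r/q)/(2tr)\ge\epsilon/(4t)$. So $n(4t/\epsilon)^D=2^{o(n)}$ trials yield a basis of $E_\alpha$ or $E_\alpha^\perp$ with high probability, and either basis reveals $\alpha$.

We do this for every profile, every output and both blocks. The total time is $2^{o(n)}$, contradicting (F1). ■

### B.2. Proof of Theorem 5

**Lemma 17** *Take a $(t,\epsilon)$-planted instance with $\epsilon<1/16$ and $t\ge\max\{\tau,\rho+1\}$, where $\tau>1$. Let $A=A_{\gamma,\lambda}$.*

*(a) We have $A\succeq\gamma I$. From the public data one can compute, in polynomial time, a vector $w$ with $\|w-v\|_A^2\le\gamma\bar k$.*

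*(b) Let $0<\nu<1$ and $\tau'=\tau+(1-\nu)/\lambda$. Suppose that $\tau'\ge2$ and $1-\nu\ge(1-\gamma)(1-1/\tau')$. Then $\|h\|_A^2\ge(\nu-\epsilon)\|h\|^2$ whenever $\|h\|_0\le\tau\bar k$.*

*(c) If $\gamma=0$ and $\lambda=1/\tau$, then $\|h\|_A^2\le(2+\epsilon)\|h\|^2$ whenever $\|h\|_0\le\tau\bar k$.*

*(d) If $\|u\|_0\le\rho\bar k$ and $|\mathrm{supp}(u)\cap T|<\epsilon\bar k$, then*
$$\|u-v\|_A^2\ge\bar k\Big[\gamma-4\sqrt\epsilon+\Big(\frac\rho{1-4\sqrt\epsilon}+\frac1\lambda\Big)^{-1}\Big].$$

**Proof** (a) The first claim follows from $\|W\|\le1$. We have $Av=\gamma v+\lambda'\mathbf 1$ with $\lambda'=\lambda+(1-\gamma)\zeta$. Solve $Aw=\lambda'\mathbf 1$. A solution exists, because $A$ is invertible if $\gamma>0$ and $v$ is a solution if $\gamma=0$. Then
$$\|v-w\|_A^2=\gamma\langle v,v-w\rangle\le\sqrt{\gamma\bar k}\,\|v-w\|_A .$$

For the remaining parts, put $a_i=\langle\mathbf 1_{T_i},h\rangle$, $a=a_1+a_2$ and $c=\langle\mathbf 1_{T^c},h\rangle$. Since $4a_1a_2\le a^2$, inequality (2) gives
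$$\|h\|_A^2\ge(1-\epsilon)\|h\|^2-\frac{1-\gamma}{\bar k}a^2+\frac\lambda{\bar k}(a+c)^2\qquad\text{if }\|h\|_0\le t\bar k.\tag{6}$$

(b) Let $j=|\mathrm{supp}(h)\cap T|$. The case $j=0$ is immediate from (6). Otherwise, $a^2\le j\|h_T\|^2$ and $c^2\le(\tau\bar k-j)\|h_{T^c}\|^2$. Applying Cauchy–Schwarz to $a=(a+c)-c$ gives
$$a^2\le\frac{\tau'\bar k-j}{1-\nu}\Big(\frac\lambda{\bar k}(a+c)^2+(1-\nu)\|h_{T^c}\|^2\Big).$$
Since $j\le\bar k\le\tau'\bar k/2$,
$$(1-\nu)\|h\|^2+\frac\lambda{\bar k}(a+c)^2\ge(1-\nu)a^2\Big(\frac1j+\frac1{\tau'\bar k-j}\Big)\ge\frac{(1-\nu)a^2}{\bar k(1-1/\tau')}\ge\frac{1-\gamma}{\bar k}a^2 .$$
Substituting this into (6) proves (b).

(c) By (2), it suffices to show that $-4a_1a_2/\bar k\le\|h\|^2-(a+c)^2/(\tau\bar k)$. The right side is at least the sum of squared deviations of the nonzero entries of $h$ from their mean. This settles the case $a_1a_2\ge0$.

If $a_1a_2<0$, put $j_i=|\mathrm{supp}(h)\cap T_i|$. The sum of squared deviations is at least
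$$\frac{j_1j_2}{j_1+j_2}\Big(\frac{a_1}{j_1}-\frac{a_2}{j_2}\Big)^2\ge\frac{4|a_1a_2|}{j_1+j_2}\ge\frac{4|a_1a_2|}{\bar k}.$$

(d) Take $h=v-u$, $U=\|u\|/\sqrt{\bar k}$ and $y=\langle\mathbf 1,u\rangle/\bar k$. Then $y^2\le\rho U^2$ and $|\langle v,u\rangle|\le\sqrt\epsilon\,\bar kU$. Hence
$$\|h\|^2/\bar k\ge(1-\sqrt\epsilon)(1+U^2),\qquad a^2/\bar k^2\le1+2\sqrt\epsilon(1+U^2).$$
By (6),
$$\|h\|_A^2/\bar k\ge\gamma-4\sqrt\epsilon+(1-4\sqrt\epsilon)y^2/\rho+\lambda(1-y)^2 .$$
Minimizing over $y$ proves (d). ■

In each application below, the hypotheses include a strict inequality that is continuous in $\tau$, and $\bar k\ge1/\epsilon$ is as large as we wish. We may therefore enlarge $\tau$ slightly, keeping $s$ unchanged, and assume $s\le\tau\bar k$.

**Proof** [of Theorem 5] Take $\gamma=0$, $\lambda=1/\tau$ and $\nu=1-d_\tau$. Then $\tau'=\tau(1+d_\tau)=1/(1-d_\tau)$. This is at least 2 because $\tau\ge4/3$. Also $1-1/\tau'=1-\nu$. Parts (b) and (c) give
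$$1-d_\tau-\epsilon\le\lambda_{\min}(A,s)\le\lambda_{\max}(A,s)\le2+\epsilon.\tag{7}$$
So $\kappa(A,s)\le\kappa$ for small $\epsilon$.

Part (a) supplies $w$ with $\|w-v\|_A=0$. An operator with a finite ratio, run with $\eta=1$, returns $u$ with $\mathbb E\|u-v\|_A^2\le1\le\epsilon\bar k$. For small $\epsilon$, part (d) and Markov's inequality show that $|\mathrm{supp}(u)\cap T|\ge\epsilon\bar k$ with probability at least $1/2$. This contradicts Lemma 3. ■

### B.3. Proof of Theorem 7

**Proof** [of part (a)] Here $\mu\tau>1$. As $\bar k\to\infty$, the parameters of Algorithm 1 satisfy $a\to1/\rho$ and $b\to(1-\mu)/(\tau-1)<\mu$. Hence
$$\frac1{1-\theta}=1+\frac a{\mu-b}\longrightarrow\beta^* .$$
Take $\bar k$ large enough that $b<\mu$, $k-m\ge\bar k$ and $s-\bar k-m\ge\bar k$. Fix a $\bar k$-sparse $\bar w$, and put
$$e_j=\|x^{(j)}-\bar w\|_A^2,\qquad R_j=R(x^{(j)},z^{(j)}).$$

*Rounding.* If $\omega\ge1$ and $\pi_i=\min\{1,\omega z_i\}$, then $1/\pi_i-1\le(1/z_i-1)/\omega$. By Lemma 15, the output is $k$-sparse and, conditionally on $j$,
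$$\mathbb E\|u-\bar w\|_A^2\le e_j+aR_j.\tag{8}$$

For the analysis only, round $x^{(j)}$ with $\omega=(s-\bar k-m)/\bar k$ to obtain $u'$. Put $V=\mathbb E\|u'-x^{(j)}\|^2\le R_j/\omega$. The vector $u'-\bar w$ is $s$-sparse, so $\mu(\|x^{(j)}-\bar w\|^2+V)\le e_j+(1+1/m)V$. Therefore
$$\mu\|x^{(j)}-\bar w\|^2\le e_j+bR_j.\tag{9}$$

*One iteration.* The function $R(x,z)+\|x-x^{(j)}\|^2$ equals $\sum_ix_i^2/z_i$ plus an affine function, so it is jointly convex. Write $P=(x^{(j+1)},z^{(j+1)})$ and $\bar P=(\bar w,\mathbf 1_{\mathrm{supp}(\bar w)})$. Comparing $P$ with $(1-\xi)P+\xi\bar P$ gives
$$G_j(P)-\xi\eta'\le(1-\xi)G_j(P)+\xi G_j(\bar P)-\xi(1-\xi)e_{j+1}.$$
Now use $G_j(P)\ge(1-\xi)\theta\mu R_{j+1}$, $R(\bar P)=0$ and (9). With $\Gamma=(\|w-\bar w\|_A^2+\eta')/(1-\xi)$, we obtain
$$e_{j+1}+\theta\mu R_{j+1}\le\Gamma+\theta e_j+\theta bR_j.\tag{10}$$

*Summation.* Put $\Psi_j=e_j+\theta\mu R_j$ and $c=\max\{\theta,b/\mu\}$. For large $\bar k$, the number $c$ is bounded away from one. By (10), $\Psi_{j+1}\le\Gamma+c\Psi_j$, so
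$$\Psi_J\le\frac\Gamma{1-c}+2c^J\big(\|w-\bar w\|_A^2+\|w\|_A^2\big).$$
Since $\theta(\mu-b)=(1-\theta)a$, inequality (10) can also be written as
$$(1-\theta)(e_j+aR_j)\le\Gamma+\Psi_j-\Psi_{j+1}.$$
Averaging over $J\le j<2J$ and applying (8) gives
$$\mathbb E\|u-\bar w\|_A^2\le\frac{\Gamma+\Psi_J/J}{1-\theta}.$$

Take $\xi$ to be a small constant, $\eta'$ a small constant times $\min\{\eta,1\}$, and $J$ a large constant times $\log(2+\|w\|_A^2/\eta)$. For large $\bar k$, the right side is then at most $\beta\|w-\bar w\|_A^2+\eta$.

Each step (S1) is an explicit convex program. The term $\|x-x^{(j)}\|^2$ confines its minimizer to a ball of known radius. The ellipsoid method therefore reaches the required accuracy in polynomial time. ■

**Proof** [of part (b)] Since $\beta<\beta^*$, there is a rational $\gamma\in(0,1)$ with
$$\gamma>\frac{\mu\tau-1}{\tau-1},\qquad\beta\gamma<\gamma+\frac1\rho .$$
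The first inequality says that $1-\mu>(1-\gamma)(1-1/\tau)$. So Lemma 17(b) applies with some fixed $\nu>\mu$ and every large $\lambda$. Fix such a $\lambda$ that also satisfies
$$\beta\gamma<\gamma+(\rho+1/\lambda)^{-1}.\tag{11}$$

Let $A=A_{\gamma,\lambda}$. The matrix $A/(1+\lambda/\bar k)$ has unit diagonal. Its smallest $s$-sparse eigenvalue is at least $(\nu-\epsilon)/(1+\lambda\epsilon)$. For small $\epsilon$, this exceeds $\mu$, and also $\bar k\ge k_0$.

Run the supposed operator on this matrix, with $w$ from Lemma 17(a) and $\eta=1/2$. Its output satisfies $\mathbb E\|u-v\|_A^2\le(\beta\gamma+\epsilon)\bar k$. By Lemma 17(d), (11) and Markov's inequality, the probability that $|\mathrm{supp}(u)\cap T|\ge\epsilon\bar k$ stays bounded away from zero as $\epsilon\to0$. For small $\epsilon$, this contradicts Lemma 3. ■

## Appendix C. Proofs of Main Results in Section 4

A rational $A\succeq0$ can be written as $X^\top X$ with $X$ rational, in polynomial time. Symmetric Gaussian elimination gives $A=\sum_ic_il_il_i^\top$ with rational $c_i>0$. Each $c_i=a/b=ab/b^2$ is a short sum of rational squares, by the binary expansion of $ab$. Lin et al. (2026) use the same device for the last step.

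### C.1. Proof of Theorem 9

Take $A=A_{0,1/\tau}$ and $w$ as in the proof of Theorem 5. Choose $X$ with $X^\top X=cA$, where $c$ is a rational number close to $2/(3-d_\tau)$. By (7),
$$\delta_s(X)\le\frac{1+d_\tau}{3-d_\tau}+\mathcal O(\epsilon).$$
Draw $\Phi$ as in (F4), taking the number of rows to be a perfect square so that $\Phi$ is rational. For small $\epsilon$, we have $\delta_s(\Phi X)\le\delta$ with probability at least $0.9$.

Since $\|w-v\|_A=0$, the measurement vector $\Phi Xv=\Phi Xw$ can be computed from public data. A recovery algorithm would return $v$ with probability at least $0.6$, contradicting Lemma 3. ■

### C.2. Proof of Theorem 10

(a) Put $A=X^\top X$, $m=\lceil\sqrt{\bar k}\rceil$ and $\omega=(s-\bar k-m)/\bar k$. Suppose that the condition in (F3) fails for some nonzero $h\in\ker X$. Put $\alpha=\|h_S\|_1/\bar k$, so that $\|h_{S^c}\|_1\le\alpha\bar k$.

Apply Lemma 15 to $h_{S^c}$, with $\pi_i=\min\{1,\omega|h_i|/\alpha\}$ on $S^c$ and $\pi_i=0$ on $S$. The resulting $u$ is $(s-\bar k)$-sparse, and
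$$V:=\mathbb E\|u-h_{S^c}\|^2\le\alpha\|h_{S^c}\|_1/\omega\le\|h\|^2/\omega.$$
The vector $h_S+u$ is $s$-sparse and has mean $h\in\ker X$. Hence $\mu(\|h\|^2+V)\le(1+1/m)V$, which gives $\mu(1+\omega)\le1+1/m$. As $\bar k\to\infty$, the two sides tend to $\mu\tau>1$ and to $1$. So the condition in (F3) holds for all large $\bar k$.

For bounded $\bar k$, exhaustive search takes polynomial time. The sparse solution is unique because $s\ge2\bar k$.

(b) Choose $\nu\in(\mu,1/\tau)$ and $\gamma=0$. Lemma 17(b) applies for large $\lambda$. Factor $A_{0,\lambda}/(1+\lambda/\bar k)=X^\top X$. The columns of $X$ have unit norm, and $\lambda_{\min}(X^\top X,s)\ge\mu$ for small $\epsilon$. By Lemma 17(a), $Xv=Xw$ is public. Recovering $v$ would contradict Lemma 3. ■

### C.3. Proof of Corollary 12

Take $A$ and $w$ from the proof of Theorem 5. Factor $A$, append zero rows until the number $n$ of rows is a perfect square, and multiply by $\sqrt n$. This gives a rational design with $H=A$, which meets the stated conditions by (7) and $A_{ii}\ge1$.

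Since $Xv=Xw$ is public, we can simulate $Y=Xv+\varepsilon$ with $\sigma=p^{-C-1}$, to the required precision and with negligible error. For large $p$, we have $\sigma^2p^C<1/4$.

Under (i), rounding the entries of $\hat w$ yields $v$. Under (ii), Lemma 17(d) forces $|\mathrm{supp}(\hat w)\cap T|\ge\epsilon\bar k$ for small $\epsilon$. Both conclusions contradict Lemma 3. ■
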